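\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Vhier}{V_{\mathrm{hier}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal T}
\newcommand{\bin}{\mathrm{bin}}
\title{\bfseries Lower Bounds on the Convergence of the\\Block Variance Hierarchy for Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Krishnamachari's block hierarchy approximates a Markov source by independent $K$-symbol blocks. Its rate has error $O(1/K)$, whereas the known bound for the standard deviation of its tilted information has order $K^{-1/2}$. We show that this slower order is attained. We construct one finite Markov chain of binary words, under Hamming distortion, with the following property. For every large $K$ there is a distortion, in a fixed compact interior interval, at which the first $K$ levels have identical rates and identical variances, yet the limiting variance differs from theirs by order $K^{-1/2}$. The same lower bound on the error holds for one periodic binary Markov source of finite order. For symmetric first-order chains, the known bound is sharp up to a constant when the flip probability may shrink with $K$. Finally, if infinite distortions are allowed, a sixteen-state source has variance error of order $1/\log K$ at a single distortion where its rate--distortion function is differentiable. The order for a fixed first-order binary chain remains open.
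\end{abstract}

\section{Introduction}
A sequence of block calculations can stay constant for a long time without having reached its limit. Suppose that the rate--distortion problem of a Markov source has been solved exactly at every block length up to $K$. These solutions determine the asymptotic rate to within $O(1/K)$. How accurately do they determine the variance that enters the finite-length rate penalty?

For a regular memoryless source, the best length-$n$ code that exceeds distortion $D$ with probability at most $\epsilon$ has rate
\[
 R(D)+\sqrt{V(D)/n}\;Q^{-1}(\epsilon)+o(n^{-1/2}),
\]
where $Q$ is the standard normal tail \cite{ik,kv}. The rate $R(D)$ and the dispersion $V(D)$ are the mean and variance of one random variable, the tilted information. We measure information in nats throughout.

\paragraph{The block hierarchy.}
Krishnamachari \cite{krish} applies this theory to a Markov source by treating $K$ consecutive symbols as one letter of a memoryless source. Level $K$ has rate $r_K(D)$ and variance $v_K(D)$ per symbol. Let $\omega_K(\tau)$ be the square root of the latter at the point where the rate has slope $-\tau$. For a symmetric binary chain with flip probability $0<p<1/2$ under Hamming distortion, \cite[Thm.~8]{krish} gives a limit $\omega_\infty$ with
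\begin{equation}
 |\omega_K(\tau)-\omega_\infty(\tau)|\le(1+\sqrt2)\sqrt{(1-2p)/K},\qquad \tau\ge0,\ K\ge1 .\label{eq:known}
\end{equation}
The same theorem shows that $v_K(D)$ tends to a limit $\Vhier(D)$ at each interior distortion where $R$ is differentiable, without giving a speed. That limit is conjectured there to be the operational dispersion.

There are reasons to suspect that \eqref{eq:known} is loose. The rate has error $O(1/K)$. So does the variance wherever \cite{krish} finds its limit in closed form, and the numerical study in \cite[App.~A.2]{krish} extrapolates with polynomials in $1/K$. Is the square root an artifact of the proof?

\paragraph{Results.}
For finite Markov sources it is not. A bound of the form \eqref{eq:known} extends to every irreducible finite chain (Proposition~\ref{prop:upper}), and our main result attains it with a single source under Hamming distortion (Theorem~\ref{thm:frames}). At a suitable distortion $D_K$, the first $K$ levels of this source agree exactly with those of a memoryless source, while the two limits differ by order $K^{-1/2}$. No extrapolation from those levels can therefore guarantee a smaller error (Corollary~\ref{cor:extrap}). Slow mixing plays no part, since letters two steps apart are independent. Table~\ref{tab:results} lists this example and three others, with the restriction that each one needs.

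\begin{table}[htbp]\centering\small
\caption{The four lower bounds. In every row the rate error $r_K-R$ is $O(1/K)$. The sources in the first, second, and fourth rows have forbidden transitions.}\label{tab:results}
\begin{tabularx}{\linewidth}{@{}lXlll@{}}\toprule
Theorem & Source & Distortion & Varies with $K$ & Error\\\midrule
\ref{thm:frames} & Aperiodic chain of binary words & Hamming & $D$ & $K^{-1/2}$ in $v_K$\\
\ref{thm:binary} & Periodic binary chain of finite order & Hamming & $D$ & $K^{-1/2}$ in $v_K$\\
\ref{thm:symmetric} & Symmetric first-order binary chain & Hamming & $p,\tau$ & $K^{-1/2}$ in $\omega_K$\\
\ref{thm:log} & Aperiodic chain on sixteen states & May be infinite & Nothing & $1/\ln K$ in $v_K$\\\bottomrule
\end{tabularx}
\end{table}

\paragraph{Relation to prior work.}
The $O(1/K)$ bound for the rate is classical \cite{wz,jw}. Tian and Kostina \cite{tian} found the dispersion of the Gauss--Markov source. Ta\c{s}\c{c}\i{} and Kostina \cite{tasci} proved that both the block rate and the block variance converge as $O(1/K)$ for a broad class of Gaussian autoregressive sources. Our examples show that their variance estimate does not carry over to finite Markov sources in general. We know of no earlier finite-state example with variance error of larger order than $1/K$.

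Lemma~\ref{lem:compare} and the doubling argument behind Proposition~\ref{prop:upper} come from \cite[App.~B]{krish}. To them we add a covariance estimate that removes the need for symmetry. Our sources have overlapping letters, a device related to context-dependent distortion measures \cite{by}. Two ideas from disordered systems suggested the constructions. Section~\ref{sec:model} balances a fixed interface cost against a random gain of order $\sqrt K$, as Imry and Ma did \cite{im}. Section~\ref{sec:log} uses long rare intervals in the manner of Griffiths \cite{griffiths}. The proofs use no results from those two papers.

\section{Block scores and the upper bound}\label{sec:setup}
A \emph{finite-state source} $X_1,X_2,\ldots$ is a letterwise function of a stationary irreducible finite Markov chain, which may be periodic. The reproduction alphabet is finite. Distortion adds over letters and takes values in $[0,\infty]$, and each source letter has a reproduction of finite distortion. A distortion level $D$ is \emph{interior} if it exceeds the least attainable distortion and $R(D)>0$. The symbols $c,C$ denote positive constants that may change between formulas.

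\subsection{Scores and the column test}
At multiplier $\tau\ge0$ define the kernel $w(x,y)=e^{-\tau d(x,y)}$, with $w=0$ when $d=\infty$. A law $q$ on reproduction words has \emph{normalizer} $Z_q(x)=\sum_yq(y)w(x,y)$. Put
\[
 F_K(\tau)=\min_q\E[-\ln Z_q(X^K)],\qquad f_K=F_K/K .
\]
By strict concavity of the logarithm, the optimal normalizer $Z_K$ is unique on the support of $X^K$. Following \cite{krish}, we call $\ell_K=-\ln Z_K(X^K)$ the \emph{score} and set $\omega_K=\sd(\ell_K)/\sqrt K$. A normalizer $Z$ is optimal exactly when it passes the \emph{column test} \cite{berger,blahut}
\begin{equation}
 \E\,[w(X^K,y)/Z(X^K)]\le1\qquad\text{for every reproduction word }y.\label{eq:column}
\end{equation}
The left side is the \emph{column value} of $y$.

These definitions make sense for any nonnegative kernel without a zero row, and the column test gives two rules. The optimal normalizer of independent components with a product kernel is the product of their optimal normalizers. Multiplying the kernel by a positive function of $x$ multiplies the optimal normalizer by that function.

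The value $F_K(\tau)$ is also the minimum over test channels of $I(X^K;Y^K)+\tau\E d$. It is therefore concave in $\tau$, and
\[
 r_K(D)=\max_{\tau\ge0}\,[f_K(\tau)-\tau D],\qquad v_K(D)=\omega_K(\tau_K)^2 ,
\]
where $\tau_K$ is a maximizer. If there are several, our statements hold for each. The block tilted information is $\ell_K-K\tau_KD$, with the score evaluated at $\tau_K$.

\subsection{Convergence for finite-state sources}
\begin{lemma}[Comparison of normalizers \cite{krish}]\label{lem:compare}
Let $U$ be a positive function of $X^K$. Suppose that $\E[U/Z_K]\le A$ and that $\E[w(X^K,y)/U]\le B$ for every $y$. Then $\Delta=\ln(U/Z_K)$ satisfies
\[
 -\ln B\le\E\Delta\le\ln A,\qquad \E\Delta^2\le A+B-2 .
\]
If $U$ is at most some normalizer, one may take $A=1$.
\end{lemma}
\begin{proof}
We have $\E e^\Delta\le A$, and averaging over the optimal $q$ gives $\E e^{-\Delta}\le B$. Apply Jensen's inequality and $x^2\le e^x+e^{-x}-2$. The last statement is an average of \eqref{eq:column}.
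\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
Consider a finite-state source and a letterwise product kernel. Let the underlying chain have transition matrix $P$ and stationary law $\pi$, and put $C_0=\max_{\alpha,\alpha'}P_{\alpha\alpha'}/\pi_{\alpha'}$. The limits $f=\lim f_K$ and $\omega_\infty=\lim\omega_K$ exist, and
\begin{gather}
 0\le f_K-f\le\frac{\ln C_0}K,\qquad |\omega_K-\omega_\infty|\le\frac{C(1+\omega_1)}{\sqrt K},\label{eq:upper}\\
 \|\ell_K(X_1^K)-\ell_K(X_2^{K+1})\|_2\le C(1+\omega_1).\label{eq:shift}
\end{gather}
The constant $C$ depends only on the chain.
\end{proposition}
Appendix~\ref{app:upper} gives the proof. Under Hamming distortion, the column test at $y=x$ shows that
\begin{equation}
 0\le\ell_K(x)\le-\ln\Prb(X^K=x).\label{eq:lossless}
\end{equation}
In that case $\omega_1$ is bounded and \eqref{eq:upper} is uniform over $\tau\ge0$.

Each $\omega_K$ is continuous in $\tau$ by uniqueness of the optimal normalizer, so $\omega_\infty$ is continuous as well. The function $R(D)=\max_\tau[f(\tau)-\tau D]$ is differentiable at an interior $D$ exactly when its maximizer $\tau(D)$ is unique. Concavity then gives $\tau_K\to\tau(D)$, and hence
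\[
 v_K(D)\longrightarrow\Vhier(D):=\omega_\infty(\tau(D))^2 .
\]

\section{A source with two competing reproduction patterns}\label{sec:model}
We seek two reproduction patterns with the same mean cost, one of which fits the ends of a block better than the other. Their scores should differ by a random amount of size $h$ per symbol. A change of pattern has a fixed cost, so it should become profitable only at lengths of order $h^{-2}$. If using both patterns moves the variance by order $h$, the error at those lengths is of order $K^{-1/2}$.

This section builds such a source from integer \emph{features}. A feature $\phi$ is reproduced by a sign $y\in\{-1,1\}$ with kernel $e^{sy\phi/2}$, where $s>0$ plays the role of the multiplier. Section~\ref{sec:hamming} converts features into binary words.

\subsection{Sites and pointers}
Give each vertex $v=0,1,2,\ldots$ a sign $\eps_v$ and a type $\xi_v$, all independent and uniform on $\{-1,1\}$. The type sets two strengths,
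\[
 (a_v,b_v)=(4,4)\ \text{ if }\xi_v=1,\qquad (a_v,b_v)=(1,6)\ \text{ if }\xi_v=-1 .
\]
\emph{Site} $v\ge1$ consists of the three features
\begin{equation}
 b_{v-1}\eps_{v-1}+5\eps_v,\qquad b_{v-1}\eps_{v-1}-5\eps_v,\qquad 2a_v\eps_v .\label{eq:features}
\end{equation}
They determine the signs and types of vertices $v-1$ and $v$. Their absolute values lie between $1$ and $11$.

If the first two features receive equal reproduction signs, their joint kernel is $e^{\pm sb_{v-1}\eps_{v-1}}$, and we say that the site \emph{points to} $v-1$. If they receive opposite signs, it is $e^{\pm5s\eps_v}$, and the site points to $v$. A site must thus choose which of its two vertices to describe.

Average the kernel over the sign $\eps_v$. A vertex with no pointer contributes $\cosh(sa_v)$, from the third feature. Two pointers whose signs agree with the reproduction of that feature multiply the contribution by
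\[
 g(\xi_v)=\frac{\cosh s(a_v+b_v+5)}{\cosh sa_v}=\bar g\,e^{h\xi_v},\qquad
 h=\frac12\ln\frac{\cosh13s\,\cosh s}{\cosh12s\,\cosh4s},
\]
where $\bar g=\sqrt{g(1)g(-1)}$. The strengths were chosen for two properties, which Appendix~\ref{app:crossing} verifies. First, $h$ has a simple zero $s_*\in(0,0.13)$. Second, a single pointer earns less than half the logarithmic gain of two. Precisely, there are $\beta<1$ and a closed interval $J\subset(0,0.13)$ with $s_*$ in its interior such that, for both types,
\begin{equation}
 \frac{\cosh s(a_v+\max(b_v,5))}{\cosh sa_v}\le\beta\sqrt{g(\xi_v)},\qquad s\in J .\label{eq:wall}
\end{equation}
Pointers therefore prefer to arrive in pairs. They can all point to odd vertices or all point to even vertices. These are the two patterns.

\subsection{Short blocks use one pattern}
\begin{lemma}[Exact solution at short lengths]\label{lem:short}
If $s\in J$ and $(2K+1)h^2\le2\ln(1/\beta)$, the optimal normalizer for sites $1,\ldots,2K$ is
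\begin{equation}
 Z=\prod_{v=1}^{2K}\cosh(sa_v)\prod_{i=1}^Kg(\xi_{2i-1}).\label{eq:odd}
\end{equation}
\end{lemma}
\begin{proof}
Point every site to its odd vertex. Draw an independent fair guess for the sign of each vertex, and use it in every term that refers to that vertex. This reproduction law has normalizer \eqref{eq:odd}.

To check the column test, fix a reproduction word $y$. Let $n_v$ count its pointers to vertex $v$, for $0\le v\le2K$, and let $N$ count the vertices with $n_v=1$. Given the types, the kernel factors over the independent signs $\eps_v$. Each factor averages to the hyperbolic cosine of $s$ times a signed sum of strengths, which is largest when the signs agree. By \eqref{eq:wall},
\[
 \E[w(X,y)\mid\xi]\le\beta^N\prod_{v=1}^{2K}\cosh(sa_v)\prod_{v=0}^{2K}g(\xi_v)^{n_v/2}.
\]
The third feature of vertex $0$ is outside the block, and there we used $\cosh sb_0\le\cosh s(a_0+b_0)/\cosh sa_0$.

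Let $n_v^\circ$ be $2$ for odd $v$ and $0$ for even $v$. Both $n$ and $n^\circ$ sum to $2K$, so the powers of $\bar g$ cancel in the column value. This gives
\[
 \E[w(X,y)/Z]\le\beta^N\prod_{v=0}^{2K}\cosh\frac{h(n_v-n_v^\circ)}2 .
\]
If $N\ge1$, the right side is at most $\beta e^{(2K+1)h^2/2}\le1$. If $N=0$, then $n_0=0$, so site $1$ points to vertex $1$. Site $2$ must do the same, and then $n_2=0$. Induction gives $n=n^\circ$, and the right side equals one.
\end{proof}

\subsection{Long blocks forget the parity}
We next add features that detect the pattern without influencing it. \emph{Frame} $i$ consists of sites $2i-1$ and $2i$ together with $G$ copies of the feature $3+\xi_{2i-1}-\xi_{2i}\in\{1,3,5\}$. This feature is positive, so the reproduction $+1$ is better for every source word. The copies therefore multiply the optimal normalizer by a fixed function of the source.

From now on $\omega_K$ refers to $K$ frames. Put $\gamma=Gs/2$ and $\mu=\frac12\ln(\cosh4s/\cosh s)$, so that $\ln\cosh(sa_v)$ is $\mu\xi_v$ plus a constant. Under the hypothesis of Lemma~\ref{lem:short},
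\begin{equation}
 \begin{aligned}
 \ell_K&=KF_1-\sum_{i=1}^K\big[(\mu+\gamma+h)\xi_{2i-1}+(\mu-\gamma)\xi_{2i}\big],\\
 \omega_K^2&=\omega_1^2=2\mu^2+2\gamma^2+2\gamma h+2\mu h+h^2 .
 \end{aligned}\label{eq:shortscore}
\end{equation}
The term $2\gamma h$ records the preference for odd vertices. It is absent from the limit.

\begin{lemma}[The limiting variance]\label{lem:long}
For $s$ near $s_*$ we have $|\omega_\infty^2-2\mu^2-2\gamma^2|\le C|h|$. Neither the neighborhood nor $C$ depends on $G$.
\end{lemma}
\begin{proof}
Omit the extra features and divide the kernel of site $v$ by $\cosh(sa_v)$. Let $\tilde\ell_n$ be the resulting score for $n$ sites, and put $\tilde\omega_n=\sd(\tilde\ell_n)/\sqrt n$. For every $K$, up to an additive constant,
\[
 \ell_K=\tilde\ell_{2K}-\mu T_+-\gamma T_-,\qquad T_+=\sum_{v=1}^{2K}\xi_v,\quad T_-=\sum_{v=1}^{2K}(-1)^{v+1}\xi_v .
\]
The two sums are uncorrelated, and each has variance $2K$.

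The sites form a stationary chain, so Proposition~\ref{prop:upper} applies to $\tilde\ell_n$, uniformly on $J$. Lemma~\ref{lem:short} gives $\tilde\omega_{2k}=|h|/\sqrt2$ for some $k\ge c/h^2$, or for all $k$ if $h=0$. By \eqref{eq:upper}, $\tilde\omega_\infty\le C|h|$.

Let $\tilde\ell'$ and $T'_-$ be $\tilde\ell_{2K}$ and $T_-$ shifted by one site. Then $T_-+T_-'=\xi_1-\xi_{2K+1}$, and \eqref{eq:shift} bounds $\|\tilde\ell_{2K}-\tilde\ell'\|_2$ by a constant. Stationarity gives
\[
 \Cov(\tilde\ell_{2K},T_-)=\Cov(\tilde\ell',T_-')=-\Cov(\tilde\ell_{2K},T_-)+O(\sqrt K).
\]
This covariance is thus $O(\sqrt K)$. Expand $\Var\ell_K$, bound $\Cov(\tilde\ell_{2K},T_+)$ by Cauchy--Schwarz, and let $K\to\infty$. The result is $|\omega_\infty^2-2\mu^2-2\gamma^2|\le2\tilde\omega_\infty^2+4\mu\tilde\omega_\infty\le C|h|$.
\end{proof}

Comparison with \eqref{eq:shortscore} gives $\omega_1^2-\omega_\infty^2=Gsh+O(|h|)$, with a remainder bound independent of $G$. Since the zero of $h$ is simple, we can fix $G$ large and shrink $J$ around $s_*$ so that \eqref{eq:shortscore} holds on $J$ for $K=1$ and
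\begin{equation}
 |s-s_*|\le|\omega_1^2-\omega_\infty^2|\le C|s-s_*|,\qquad s\in J .\label{eq:gap}
\end{equation}

\section{Lower bounds under Hamming distortion}\label{sec:hamming}
\subsection{A chain of binary words}
Identify bits with signs. Replace each feature $\phi$ by a \emph{field}: a word of $1100$ signs, chosen uniformly among those with sum $100\phi$. The fields are independent given the features. The reproduction may now be any binary word, and the distortion is Hamming distance.

\begin{lemma}[Fields behave as features]\label{lem:fields}
Let $0<s\le0.13$ and $\tau=s/100$. For every number of frames, the Hamming score of the fields at multiplier $\tau$ equals the score of the features at $s$, plus $550\tau$ for each field.
\end{lemma}
Appendix~\ref{app:fields} proves this by showing that a nonconstant reproduction of a field is no better than a mixture of the two constant ones.

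A frame now has a \emph{core} of $L_0=1100(6+G)$ bits. We append $M$ independent fair bits, which will keep the multiplier from moving when we fix the distortion. Each of them adds the constant $\psi(\tau)=-\ln[(1+e^{-\tau})/2]$ to the score. The function $\psi$ is strictly concave, with $\psi''\le-1/5$ on $[0,1/2]$. Put $\tau_*=s_*/100$ and $\cT=J/100$.

\begin{theorem}[A stationary hierarchy with a different limit]\label{thm:frames}
There is a stationary irreducible Markov chain, whose letters are binary words of one fixed length, with the following properties under bitwise Hamming distortion. Letters two steps apart are independent, and $R$ is differentiable at every interior distortion. There are distortions $D_K$ converging to an interior $D_*$ with $\Vhier(D_*)>0$ such that, for all large $K$,
\begin{gather*}
 r_k(D_K)=r_1(D_K)\quad\text{and}\quad v_k(D_K)=v_1(D_K)\qquad\text{for }1\le k\le K,\\
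 cK^{-1/2}\le|v_K(D_K)-\Vhier(D_K)|\le CK^{-1/2}.
\end{gather*}
\end{theorem}
\begin{proof}
The letters are the frames. A frame determines its three vertices, and consecutive frames share one vertex, which has four equally likely values. The frames therefore form an irreducible Markov chain with $C_0=4$ and the stated independence. Each of $f_k$ and $f$ is the sum of $M\psi$ and a concave function. All maximizing multipliers are thus unique, and $R$ is differentiable.

We first record how the fair bits control the multiplier. Let $D$ be a supergradient of $f$ at $\tau\in\cT$. For $\tau'\in\cT$,
\[
 f(\tau')-\tau'D\le f(\tau)-\tau D-M(\tau'-\tau)^2/10 .
\]
Suppose that $\Phi$ is concave and that $\Phi-Kf$ varies by at most $B$ on $\cT$. Then every maximizer $\tau'$ of $\Phi(\tau')-K\tau'D$ obeys
\begin{equation}
 |\tau'-\tau|\le\sqrt{10B/(MK)},\label{eq:locate}
\end{equation}
provided this range lies in the interior of $\cT$. Indeed, just outside the range the objective is smaller than at $\tau$, and concavity excludes more distant points.

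Since $|h|\le C|\tau-\tau_*|$, there is $\delta>0$, independent of $M$, with the following property. For large $K$, equation~\eqref{eq:shortscore} holds at every length up to $K+2$ and every multiplier in the window
\begin{equation}
 |\tau'-\tau_*|\le3\delta/\sqrt K .\label{eq:window}
\end{equation}
Take $\tau=\tau_*+2\delta/\sqrt K$ and let $D_K$ be a supergradient of $f$ there. Then $\Vhier(D_K)=\omega_\infty(\tau)^2$. By \eqref{eq:upper}, estimate \eqref{eq:locate} applies to $\Phi=F_K$ with $B=\ln4$. For large $M$, the multiplier $\tau_K$ at distortion $D_K$ is therefore interior to the window.

On the window $f_k=f_1$ for every $k\le K$. By concavity, $\tau_K$ is the multiplier at all these lengths, and \eqref{eq:shortscore} gives the equalities. The function $\omega_1^2$ is Lipschitz on $\cT$ and does not depend on $M$. Hence \eqref{eq:gap} yields
\begin{equation}
 |v_K(D_K)-\Vhier(D_K)|=|\omega_1(\tau_K)^2-\omega_\infty(\tau)^2|\ge\frac{2\delta}{\sqrt K}-\frac{C}{\sqrt{MK}},\label{eq:final}
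\end{equation}
with $C$ independent of $M$. Fixing $M$ large proves the lower bound. The upper bound follows from the other half of \eqref{eq:gap}.

Finally, $D_K=f_1'(\tau_K)$ tends to $D_*=f_1'(\tau_*)>0$, a supergradient of $f$ at $\tau_*>0$. Strict concavity gives $R(D_*)>0$, and Lemma~\ref{lem:long} gives $\Vhier(D_*)=2\mu^2+2\gamma^2>0$.
\end{proof}

\begin{corollary}[A limit on extrapolation]\label{cor:extrap}
Compare the source of Theorem~\ref{thm:frames} with the memoryless source that has the same letter distribution. For large $K$ and every $k\le K$, their length-$k$ tilted informations at $D_K$ have the same law. Any estimate of $\Vhier(D_K)$ computed from these laws has error at least $cK^{-1/2}$ for one of the two sources.
\end{corollary}
\begin{proof}
The score in \eqref{eq:shortscore} is a sum of independent copies of the one-frame score, at the one-frame multiplier. This is also the score of the memoryless source, whose limit is $v_1(D_K)$.
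\end{proof}

\subsection{A single binary sequence}
To obtain a source on the alphabet $\{0,1\}$, we send the frames one bit at a time. Stationarity requires a random starting position, so a block may end inside a frame. A long marker makes the position recognizable and makes cuts through a core rare.

\begin{theorem}[A binary source of finite order]\label{thm:binary}
There is a stationary, irreducible, periodic binary Markov source of finite order such that, under Hamming distortion and for all large $n$,
\[
 cn^{-1/2}\le\sup_{\tau\ge0}|\omega_n(\tau)-\omega_\infty(\tau)|\le Cn^{-1/2}.
\]
Its rate--distortion function is differentiable at every interior distortion. Moreover, $|v_n(D_n)-\Vhier(D_n)|\ge cn^{-1/2}$ for distortions $D_n$ that converge to an interior point where $\Vhier$ is positive.
\end{theorem}
\begin{proof}
In this proof a superscript ``bin'' marks the binary source, and unmarked quantities refer to frames. Put $L=2(L_0+M+1)$. Precede each frame by a marker consisting of a one and $L/2$ zeros, giving a period of $L$ bits. Concatenate these periods and start at a uniform phase $\theta$ modulo $L$.

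For any two distinct phases, one of their two differences modulo $L$ lies in $[1,L/2]$. Once in each period, therefore, one phase requires a marker one where the other requires a marker zero. Any $L$ consecutive bits thus determine the phase. The last $2L$ bits also determine the last complete frame and the emitted part of the current one. The source is consequently Markov of order $2L$, and it inherits irreducibility from the frames. Proposition~\ref{prop:upper} and \eqref{eq:lossless} give the upper bound.

\emph{Conditioning on the phase.} Consider $n$ bits and write $K=n/L$, which need not be an integer. Let $Z^\theta$ and $\ell^\theta$ be the optimal normalizer and score given phase $\theta$. The marker bits are then deterministic. A word $y$ that disagrees with $j$ of them has conditional column value at most $e^{-\tau j}$. For each $y$, the conflicts above force $j\ge\lfloor K\rfloor/2$ in all phases but at most one.

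Set $U(x)=Z^{\theta(x)}(x)/L$, where $\theta(x)$ is the phase of $x$. This is at most the normalizer of the uniform mixture of the $L$ conditional optimizers. Also $\E[w(X^n,y)/U]$ is the sum of the $L$ conditional column values. Lemma~\ref{lem:compare} applies with $A=1$ and $B=1+Le^{-\tau\lfloor K\rfloor/2}$. Thus $\ell_n^\bin-\ell^\theta-\ln L$ is exponentially small in mean square, for each $\tau>0$ and uniformly on $\cT$.

\emph{Removing partial cores.} Given $\theta$, the block contains $K_\theta$ complete cores and $m_\theta$ appended fair bits. Here $|K_\theta-K|\le2$, $|m_\theta-KM|\le2M$, and $\E m_\theta=KM$ exactly. The product rule gives
\[
 \ell^\theta=m_\theta\psi(\tau)+(\text{score of the complete cores})+\Delta_\theta ,
\]
where $\Delta_\theta=0$ unless an end of the block cuts a core. That happens for at most $2L_0$ phases. For those phases, apply Lemma~\ref{lem:compare} to all the core bits, with $U$ the optimal normalizer of the complete cores. The other core bits contribute a kernel factor between $e^{-2\tau L_0}$ and $1$. We may therefore take $A=e^{2\tau L_0}$ and $B=1$, which bounds $\|\Delta_\theta\|_2$ independently of $M$ and $n$.

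Take expectations using \eqref{eq:upper}, and decompose the variance according to $\theta$. For large $n$,
\begin{align}
 F_n^\bin(\tau)&=\ln L+Kf(\tau)+O(1),\label{eq:binmean}\\
 \Var\ell_n^\bin&=\E\big[K_\theta\,\omega_{K_\theta}(\tau)^2\big]+O(\sqrt K/L)+O_M(1).\label{eq:binvar}
\end{align}
The bounds are uniform on $\cT$, and only the last depends on $M$. Letting $n\to\infty$ gives $Lf^\bin=f$ and $L(\omega_\infty^\bin)^2=\omega_\infty^2$. In particular, $R^\bin$ is differentiable at interior distortions.

\emph{The lower bounds.} On the window \eqref{eq:window}, equation \eqref{eq:binvar} becomes
\[
 L(\omega_n^\bin)^2=\omega_1^2+O\big(1/(L\sqrt K)\big)+O_M(1/K).
\]
Take $\tau=\tau_*+2\delta/\sqrt K$. For large $M$, \eqref{eq:gap} gives $L\,|\omega_n^\bin(\tau)^2-\omega_\infty^\bin(\tau)^2|\ge\delta/\sqrt K$. Both standard deviations are bounded, so this proves the first lower bound.

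Next let $LD_n$ be a supergradient of $f$ at $\tau$. By \eqref{eq:binmean}, estimate \eqref{eq:locate} applies to $\Phi=F_n^\bin$ with $B$ independent of $M$. As in \eqref{eq:final},
\[
 L\,|v_n^\bin(D_n)-\Vhier^\bin(D_n)|\ge\frac{2\delta-C/\sqrt M-C/L}{\sqrt K}-O_M(1/K).
\]
Fix $M$ large. Since $f\le f_1$, with equality at $\tau_*$, and $f_1-f=O(h^2)$ by Lemma~\ref{lem:short} and \eqref{eq:upper}, the function $f$ has derivative $D_*$ at $\tau_*$. Hence $D_n\to D_*/L$, which is interior and has positive limiting variance.
\end{proof}

\subsection{Symmetric first-order chains}
The constant in \eqref{eq:known} is uniform in the flip probability. In that form the inequality is already sharp within its own family, for a simpler reason. At a small multiplier, a short block pays little for ignoring a flip, while a long block must describe where the flip occurs.

\begin{theorem}[Sharpness of the uniform bound]\label{thm:symmetric}
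For every $K\ge1$, the symmetric binary chain with $p=10^{-7}/K$, under Hamming distortion and at $\tau=1/K$, satisfies
\[
 \omega_\infty(\tau)-\omega_K(\tau)\ge\frac1{2000\sqrt K}.
\]
\end{theorem}
\begin{proof}
The length-$K$ score takes the same value on the two constant words and changes by at most $\tau$ when one bit changes. It therefore stays within $1/2$ of that value. A block is nonconstant with probability at most $Kp$, so $\omega_K\le\sqrt p/2$.

Now take $n=1/p$ symbols and let $T$ count their flips. Then $\Prb(T=0)=\Prb(T=1)=(1-p)^{n-1}\ge1/e$. By \eqref{eq:lossless}, $\ell_n\le\ln(2e)$ when $T=0$.

The words with at most one flip form a cycle of length $2n$ on which cycle distance equals Hamming distance. Given $y$, let $x_0$ be its nearest word on the cycle. Every $x$ on the cycle has $d(x,y)\ge d(x,x_0)/2$. Summing over the cycle gives
\[
 \sum_xe^{-\tau d(x,y)}\le1+2\sum_{j\ge1}e^{-\tau j/2}\le5K .
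\]
There are $2(n-1)\ge n$ equally likely words with one flip. Thus $\E[Z_n\mid T=1]\le5K/n$, and Jensen's inequality gives $\E[\ell_n\mid T=1]\ge\ln(2\cdot10^6)$. The conditional means for $T=0$ and $T=1$ differ by more than $12.8$. Hence
\[
 \Var\ell_n\ge\Prb(T=0)\,\Prb(T=1)\,(12.8)^2,\qquad\omega_n\ge4.7\sqrt p .
\]
Applying \eqref{eq:known} at length $n$ gives $\omega_\infty\ge2.2\sqrt p$. The difference is at least $1.7\sqrt p\ge1/(2000\sqrt K)$.
\end{proof}

Here both variances are themselves $O(1/K)$. In Theorems~\ref{thm:frames} and~\ref{thm:binary} the source is fixed and the variance stays away from zero.

\section{Logarithmic convergence at one distortion}\label{sec:log}
The passage from \eqref{eq:upper} to a fixed distortion uses $\tau_K\to\tau(D)$, which follows from differentiability of $R$. We now show that this step can be slower than every power of $K$ when the distortion measure includes an erasure term.

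Let $\kappa_0,\kappa_1,\ldots$ be Bernoulli$(1/5)$ bits and $\eta_0,\eta_1,\ldots$ fair bits, all independent. The source letter $X_i=(\kappa_{i-1},\kappa_i,\eta_{i-1},\eta_i)$ has sixteen values. A reproduction letter is $(y,z,z')$ with $y\in\{0,1\}$ and $z,z'\in\{0,1,*\}$. Its distortion is
\[
 \ind\{y\ne\kappa_{i-1}\}+\ind\{y\ne\kappa_i\}+d_{\rm e}(\eta_{i-1},z)+d_{\rm e}(\eta_i,z').
\]
The term $d_{\rm e}$ is $0$ for the correct bit, $1/2$ for the erasure $*$, and $\infty$ for the wrong bit. The least attainable distortion is $8/25$.

\begin{theorem}[Logarithmic convergence]\label{thm:log}
For this source and distortion measure, $D=2/5$ is interior and $R$ is differentiable there. We have $\Vhier(2/5)=(\tfrac45\ln2)^2$, and for all large $K$,
\[
 \frac c{\ln K}\le v_K(2/5)-\Vhier(2/5)\le\frac C{\ln K}.
\]
\end{theorem}
\begin{proof}
\emph{The score.} In a block of length $K$, each of $\eta_1,\ldots,\eta_{K-1}$ is reproduced twice. By the column test, its optimal normalizer is the constant $\max(e^{-\tau},1/2)$. The two end bits are reproduced once, and each has normalizer $\max(e^{-\tau/2},1/2)$.

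For the other component, let $N_K=\sum_{i=1}^K(\kappa_{i-1}+\kappa_i)$ be the distortion of the all-zero word. The kernel of a word $y$ is $e^{-\tau N_K}\prod_IW_I$, where $I$ ranges over its maximal runs of ones and
\[
 \ln W_I=2\tau\sum_{i\in I}(\kappa_{i-1}+\kappa_i-1).
\]
Different runs involve disjoint bits, so their weights are independent. Write the optimal normalizer of this component as $e^{-\tau N_K+\Delta_K}$ and put $\Gamma_K(\tau)=\E\Delta_K\ge0$. Up to a constant the full score is $\tau N_K-\Delta_K$. Since $\E N_K=2K/5$,
\begin{equation}
 F_K(\tau)-\tfrac25K\tau=(K-1)\min(\tau,\ln2)+\min(\tau,2\ln2)-\Gamma_K(\tau).\label{eq:objective}
\end{equation}

\emph{The gain from runs.} With $m(r)=(e^r+4e^{-r})/5$ we have $\E W_I=m(\tau)^2m(2\tau)^{|I|-1}$. Because $m\le1$ on $[0,\ln4]$, the all-zero word is optimal for $\tau\le\ln2$, and there $\Delta_K=0$. We claim that for $\tau=\ln2+t$ with $t>0$ small, and for all $K$,
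\begin{equation}
 \big\lfloor K/\lceil1/t\rceil\big\rfloor\,e^{-C/t}\le\Gamma_K(\tau)\le Ke^{-c/t}.\label{eq:rare}
\end{equation}
As $t\to0$ we have $m(\tau)^2\to16/25$ and $\ln m(2\tau)=6t/5+O(t^2)$.

Call an interval short if its length is at most $1/(3t)$. Short runs have $\E W_I\le1$, since $\frac{16}{25}e^{2/5}<1$. With $q$ the optimal law,
\[
 \Delta_K\le\ln\sum_yq(y)\prod_{\text{short runs }I\text{ of }y}W_I\;+\sum_{\text{long intervals }I\subset[1,K]}\max(\ln W_I,0).
\]
The first term has nonpositive mean by Jensen's inequality. In the second, $\ln W_I$ has mean $-6\tau|I|/5$ and is at most $2\tau|I|$. By Hoeffding's inequality it is positive with probability at most $e^{-c|I|}$. There are at most $K$ intervals of each length, and summation proves the upper bound.

For the lower bound take $k=\lceil1/t\rceil$ and $W=W_{[1,k]}$. Then $\E W\ge2$, since $\frac{16}{25}e^{6/5}>2$, and $W\le e^{2\tau k}$. Give mass $\lambda=e^{-4\tau k}/2$ to the all-one word and the rest to the all-zero word. From $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$ we get $\Gamma_k\ge\lambda-\lambda^2e^{4\tau k}=\lambda/2$. Use this law independently on $\lfloor K/k\rfloor$ segments, with zeros on the remainder. This proves \eqref{eq:rare}.

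\emph{The multiplier.} Divide \eqref{eq:objective} by $K$ and pass to the limit. The concave function $f(\tau)-2\tau/5$ equals $\tau$ on $[0,\ln2]$. By \eqref{eq:rare} it is strictly below $\ln2$ immediately to the right. Its unique maximizer is thus $\ln2$. It follows that $R(2/5)=\ln2$ and that $R$ is differentiable there.

The objective \eqref{eq:objective} increases on $[0,\ln2]$. For large $K$ we therefore have $\tau_K=\ln2+t_K$, where $t_K\ge0$ tends to zero and maximizes $t-\Gamma_K(\ln2+t)$ over $[0,\ln2]$. With $c$ as in \eqref{eq:rare}, comparison with $t=c/(2\ln K)$ gives $t_K\ge c/(2\ln K)-1/K$. Comparison with $t=0$ gives $\Gamma_K(\tau_K)\le t_K\le1$. The lower bound in \eqref{eq:rare} then forces $t_K\le C/\ln K$. Thus $t_K$ has order $1/\ln K$.

\emph{The variance.} Work at $t=t_K$ and take $k=\lceil t^{-4}\rceil$. The column test for the all-zero word gives $\E e^{-\Delta_k}\le1$, and $\Delta_k\le2\tau k$. For $b\ge0$ and $x\le b$ we have $x^2\le(2+b)(e^{-x}-1+x)$. Hence
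\[
 \E\Delta_k^2\le(2+2\tau k)\Gamma_k\le Ck^2e^{-c/t},
\]
and $\sd(\Delta_k)/\sqrt k=O(t^2)$. The variable $-\Delta_k$ is itself the score of a letterwise product kernel, with $|\Delta_1|\le2\tau$. Applying \eqref{eq:upper} to that kernel at lengths $k$ and $K$ gives $\sd(\Delta_K)/\sqrt K=O(t^2+K^{-1/2})$. Since $\Var N_K=\frac4{25}(4K-2)$,
\[
 \sqrt{v_K(2/5)}=\tfrac45(\ln2+t_K)+O(t_K^2+K^{-1/2}).
\]
Squaring completes the proof.
\end{proof}

\paragraph{Interpretation.}
Just above $\tau=\ln2$, the two end bits are erased although the interior bits are not. The block must recover this one unit of distortion elsewhere. At multiplier $\ln2+t$, the useful runs have length of order at least $1/t$ and are exponentially rare. The multiplier has to rise until such runs occur within $K$ symbols.

\section{What remains for first-order binary chains}
The exponent $1/2$ in \eqref{eq:known} cannot be increased uniformly in $p$. Nor can it be increased, uniformly in $\tau$, for every fixed binary Markov source of finite order. Both statements leave room for a bound $C(p)/K$ for a fixed symmetric first-order chain. Our main construction does not reach that case, because it relies on forbidden words to give two different reproduction patterns nearly the same normalizer.

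A second question concerns one fixed distortion. In Theorems~\ref{thm:frames} and~\ref{thm:binary} the unfavorable distortion moves with the block length, and Theorem~\ref{thm:log} uses an infinite penalty. We do not know whether a finite Markov source with a finite distortion measure can have variance error of larger order than $1/K$ at a single interior distortion.

\appendix
\section{Calculations for the two-pattern source}
\subsection{The crossing point and the cost of a single pointer}\label{app:crossing}
By the product formula for hyperbolic cosines, $h$ has the sign of
\[
 H(s)=\cosh14s+\cosh12s-\cosh16s-\cosh8s=10s^2-\sum_{j\ge2}c_js^{2j}.
\]
Every $c_j$ is positive, because $14^4+12^4<16^4$. Thus $H(s)/s^2$ has negative derivative for $s>0$ and exactly one zero $s_*$, which is a simple zero of $h$. At $s=0.13$ the first two terms of $H$ sum to less than $5.652$, while the two subtracted terms sum to more than $5.655$. Hence $s_*<0.13$. Numerically, $s_*\approx0.1287$.

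For \eqref{eq:wall} it suffices, by continuity, to show that $\cosh^29s<\cosh4s\cosh13s$ and $\cosh^27s<\cosh s\cosh12s$ at $s_*$. These inequalities are equivalent to positivity of
\[
 \cosh17s+\cosh9s-\cosh18s-1\qquad\text{and}\qquad\cosh13s+\cosh11s-\cosh14s-1 .
\]
In each power series the nonzero coefficients change sign once, from positive to negative. Each function is therefore decreasing after division by a suitable power of $s$. Their values at $s=0.13$ exceed $0.13$ and $0.8$, respectively, so both are positive on $(0,0.13]$.

\subsection{Reproducing a field}\label{app:fields}
We prove Lemma~\ref{lem:fields}. For one field, $e^{-\tau d(x,y)}=e^{-550\tau}e^{\tau\langle x,y\rangle/2}$. Put $r=s\phi/2$. The two constant reproductions give $e^{\tau\langle x,y\rangle/2}=e^{\pm r}$, which is the feature kernel. Let $y$ have a fraction $\lambda$ of plus signs. We claim that
\begin{equation}
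 \E\big[e^{\tau\langle x,y\rangle/2}\mid\phi\big]\le\lambda e^r+(1-\lambda)e^{-r}.\label{eq:dominate}
\end{equation}

If $\Sigma$ is a sum of $j$ signs drawn without replacement from a fixed population, then $\E e^{u(\Sigma-\E\Sigma)}\le e^{u^2j/2}$ for all real $u$ \cite[Thm.~4 and the proof of Thm.~2]{hoeffding}. The sum of $x$ is fixed, so $\langle x,y\rangle/2$ is, up to sign and an additive constant, the sum of $x$ over the minority positions of $y$. There are at most $2200\lambda(1-\lambda)$ such positions. The logarithm of the left side of \eqref{eq:dominate} is therefore at most
\[
 (2\lambda-1)r+1100\tau^2\lambda(1-\lambda)=(2\lambda-1)r+0.11s^2\lambda(1-\lambda).
\]
The logarithm of the right side has second derivative at least $4\lambda(1-\lambda)e^{-2|r|}$ in $r$. By Taylor's theorem it is at least $(2\lambda-1)r+2r^2e^{-2|r|}\lambda(1-\lambda)$. For $1\le|\phi|\le11$ and $s\le0.13$,
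\[
 2r^2e^{-2|r|}\ge\tfrac12e^{-1.43}s^2>0.11s^2 .
\]
This proves \eqref{eq:dominate}.

Now take an optimal reproduction law for the features and replace each sign by a constant field. Its normalizer depends only on the features. The fields are conditionally independent, so we can apply \eqref{eq:dominate} to each of them. Every Hamming column value is then at most an average of column values of the feature problem, and these are at most one. The law is optimal by \eqref{eq:column}.

\section{Proof of the upper bound}\label{app:upper}
We prove Proposition~\ref{prop:upper}. Split a block into adjacent parts of lengths $i$ and $j$, and let $U$ be the product of their optimal normalizers. It is a normalizer for the whole block. The joint law of the two parts is at most $C_0$ times the product of their laws. Lemma~\ref{lem:compare} therefore applies with $A=1$ and $B=C_0$. The joint score minus the two separate scores has mean in $[-\ln C_0,0]$ and $L^2$ norm at most $b=\sqrt{C_0-1}$. The bound on the mean gives the first part of \eqref{eq:upper} by subadditivity and superadditivity.

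Split $X_1^{j+1}$ once after its first letter and once before its last letter. Subtracting the two decompositions gives
\[
 \|\ell_j(X_1^j)-\ell_j(X_2^{j+1})\|_2\le2b+2\omega_1,
\]
which is \eqref{eq:shift}. Let $S_i$ be the underlying chain and put $u(\alpha)=\E[\ell_j(X_1^j)\mid S_0=\alpha]-F_j$. Conditioning the last difference on $S_0$ shows that $\|u-Pu\|_{L^2(\pi)}\le2b+2\omega_1$. By irreducibility, $I-P$ is invertible on functions of mean zero. Hence $\|u\|_{L^2(\pi)}\le C(1+\omega_1)$ for every $j$.

Write $\sigma_i=\sd(\ell_i)$. By the Markov property, the covariance of the two separate scores has absolute value at most $\sigma_i\|u\|_{L^2(\pi)}$. The standard deviation of their sum is thus within $2\|u\|_{L^2(\pi)}$ of $(\sigma_i^2+\sigma_j^2)^{1/2}$. Adding the error $b$ gives
\[
 \Big|\sigma_{i+j}-\sqrt{\sigma_i^2+\sigma_j^2}\Big|\le B',\qquad B'=C(1+\omega_1).
\]

The rest is the doubling argument of \cite[App.~B.1]{krish}. Taking $i=j$ gives $|\omega_{2K}-\omega_K|\le B'/\sqrt{2K}$. As $m\to\infty$, the sequence $\omega_{2^mK}$ therefore converges to a value within $(1+\sqrt2)B'/\sqrt K$ of $\omega_K$. Joining $K$ blocks of length $2^m$ gives $|\omega_{2^mK}-\omega_{2^m}|\le B'\sqrt{K/2^m}$, so this value does not depend on $K$. This proves the second part of \eqref{eq:upper}.

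\begin{thebibliography}{99}\small
\bibitem{krish} B.~Krishnamachari, ``A block hierarchy for rate--distortion and dispersion of binary Markov sources,'' arXiv:2603.07435, 2026.
\bibitem{ik} A.~Ingber and Y.~Kochman, ``The dispersion of lossy source coding,'' in \emph{Proc. Data Compression Conf.}, 2011.
\bibitem{kv} V.~Kostina and S.~Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{wz} A.~D.~Wyner and J.~Ziv, ``Bounds on the rate-distortion function for stationary sources with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~17, 1971.
\bibitem{jw} S.~Jalali and T.~Weissman, ``New bounds on the rate-distortion function of a binary Markov source,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2007.
\bibitem{tian} P.~Tian and V.~Kostina, ``The dispersion of the Gauss--Markov source,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
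\bibitem{tasci} E.~Ta\c{s}\c{c}\i{} and V.~Kostina, ``Dispersion of Gaussian sources with memory,'' arXiv:2602.09176, 2026.
\bibitem{by} T.~Berger and W.~C.~Yu, ``Rate-distortion theory for context-dependent fidelity criteria,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.
\bibitem{im} Y.~Imry and S.-k.~Ma, ``Random-field instability of the ordered state of continuous symmetry,'' \emph{Phys. Rev. Lett.}, vol.~35, 1975.
\bibitem{griffiths} R.~B.~Griffiths, ``Nonanalytic behavior above the critical point in a random Ising ferromagnet,'' \emph{Phys. Rev. Lett.}, vol.~23, 1969.
\bibitem{berger} T.~Berger, \emph{Rate Distortion Theory}. Prentice-Hall, 1971.
\bibitem{blahut} R.~E.~Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
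\end{thebibliography}
\end{document}
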